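\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Range}{Range}

\begin{document}

\title{Local Uniqueness of Low Rank Matrix Completion\\ on Staircases with Extra Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang showed that a real matrix of rank $r$ sampled on a staircase has either one completion or infinitely many, and that the two cases can be told apart in polynomial time. We study how much of this survives when $k$ further entries are sampled. If $r>k$, the dichotomy holds for $k\le 7$, and it fails for $k=8$ in every rank $r\ge2$. The number of locally unique completions is bounded in terms of $k$ alone, and its maximum is $2^{\Theta(k)}$ when $r>k$. Local and global uniqueness of a given completion can be tested in polynomial time for each fixed $k$.

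We then replace the staircase by a chain of overlapping sampled submatrices of rank $r$. Here the dichotomy tolerates only one extra entry. With two extra entries and unbounded rank, the number of locally unique completions can be exponential in the length of the chain, and testing local uniqueness is coNP-hard. Global uniqueness for the same patterns can still be tested in polynomial time. No result assumes generic data.
\end{abstract}

{\bf Keywords:} Low-rank matrix completion, local uniqueness, staircase, biclique

{\bf AMS subject classifications:} 15A83, 14P05, 68Q17

\section{Introduction}

Whether sampled entries determine a low rank matrix is a question about a system of polynomial equations. For some sampling patterns it reduces to linear algebra. Wang~\cite{wang} proved that on a staircase the completion is unique exactly when all corner submatrices have the target rank. Otherwise there are infinitely many completions, and local uniqueness does not occur without global uniqueness.

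A pattern that differs from a staircase in a few entries is no longer covered by this theorem. In this paper we ask how many entries can be added before the conclusions fail, how badly they fail, and whether the shape of the staircase matters.

\subsection{Model and sampling patterns}

Fix an integer $r\ge1$, a proper subset $\Omega$ of $\{1,\dots,m\}\times\{1,\dots,n\}$, and real data $z_{ij}$ for $(i,j)\in\Omega$. A \emph{completion} is a matrix $M\in\R^{m\times n}$ with
\[
\rank(M)\le r,\qquad M_{ij}=z_{ij}\quad\text{for all }(i,j)\in\Omega .
\]
A completion is \emph{unique} if there is no other. It is \emph{isolated}, or locally unique, if some neighbourhood of it contains no other. We regard the rows and columns as the vertices of a bipartite graph with edge set $\Omega$. A \emph{biclique} is a fully sampled submatrix.

A \emph{staircase} is given by a partition of the vertices into blocks $W_1,\dots,W_l$ and $P_1,\dots,P_l$. The $W_a$ are nonempty and consist alternately of rows and of columns. The block $P_a$ is of the opposite kind to $W_a$ and may be empty. The sampled entries are those between $W_a$ and $W_{a-1}\cup P_a\cup W_{a+1}$. These are the patterns of \cite[Section 2.2]{wang}, and the corners are the submatrices between $W_a$ and $W_{a+1}$.

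A \emph{chain} is a union of bicliques $\alpha_0,\dots,\alpha_l$ such that each vertex belongs to a nonempty set of consecutive bicliques. It is \emph{full} if the data on each $\alpha_a$ have rank $r$. Consecutive bicliques may share some of their rows and some of their columns, as in \cite[Corollary 2.3]{wang}. Band patterns are chains.

We say that $\Omega$ is a staircase, or a chain, \emph{with $k$ extra entries} if it is obtained from one by adding $k$ arbitrary positions.

\subsection{Uniqueness tests and related work}

Local and global completability of generic matrices are studied in \cite{sc,kt,ktt,jjt}. For a given matrix, a rank condition on the Jacobian is sufficient for local uniqueness~\cite{sxz}. For arbitrary data, uniqueness of minimal rank completions was studied for triangular patterns in~\cite{kw} and for block tridiagonal patterns in~\cite{bw}, and the minimal rank on a band was found in~\cite{woe}. Grossmann and Woerdeman~\cite{gw} bound the minimal rank when a staircase of invertible blocks is closed into a cycle by one more block. We know of no earlier uniqueness results for staircases or bands with a bounded number of extra scalar entries.

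On unrestricted graphs, low rank completion is NP-hard~\cite{peeters}, and rigidity of linkages is hard to decide~\cite{schaefer}. Saxe~\cite{saxe} reduced \textsc{Partition} to the realization of a cycle on a line. Our reduction also starts from \textsc{Partition}. It uses the idea of Murty and Kabadi~\cite{mk} of hiding a combinatorial problem in a degenerate local minimum. The work lies in producing such a minimum from only two entries.

\subsection{Main results}

In the algorithmic statements, the input consists of $r$, the pattern with its blocks or bicliques, and a rational completion $Z$.

\begin{theorem}\label{thm:stair}
Consider staircases with $k\ge1$ extra entries and arbitrary real data.
\begin{enumerate}
\item[(i)] There are at most $(24k)^{14k^2}$ isolated completions, and at most $9^k$ if $r>k$.
\item[(ii)] If $r>k$ and $k\le7$, then an isolated completion is unique.
\item[(iii)] For all $r\ge2$ and $q\ge1$, there is an instance with $k=8q$ that has exactly $2^q$ completions.
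\item[(iv)] Whether $Z$ is isolated, and whether $Z$ is unique, can be decided in time $f(k)$ times a fixed polynomial in the input length, for some function $f$.
\end{enumerate}
\end{theorem}

Thus for $r\ge8$ Wang's dichotomy tolerates exactly seven extra entries. The next theorem shows that (i) does not extend to chains. Neither does the local part of (iv), unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}\label{thm:chain}
Consider full chains with $k$ extra entries.
\begin{enumerate}
\item[(i)] If $k\le1$, then an isolated completion is unique.
\item[(ii)] If $k\le2$, then the number of completions is $0$, $1$, $2$ or infinite, and whether $Z$ is unique can be decided in polynomial time.
\item[(iii)] For every $q\ge1$, there is an instance with $k=2$, $4q+2$ bicliques and $r=4q+3$ that has at least $2^q$ isolated completions.
\item[(iv)] For $k=2$, with $r$ part of the input, it is coNP-hard to decide whether $Z$ is isolated.
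\end{enumerate}
In (iii) and (iv), bicliques that are not consecutive can be taken to share no vertex.
\end{theorem}

By (i) and (ii), the value $k=2$ in (iii) and (iv) is the smallest possible, assuming $\mathrm{P}\ne\mathrm{NP}$ for (iv).

\section{Changing a completion}

Write a completion as $UV$ with $U\in\R^{m\times r}$ and $V\in\R^{r\times n}$. The row $u_i$ of $U$ and the column $v_j$ of $V$ are the \emph{vectors} of the vertices $i$ and $j$. A set of rows, or a set of columns, \emph{spans} if its vectors span a space of dimension $r$.

A matrix $g\in\GL_r$ acts on vectors by $u\mapsto ug^{-1}$ and $v\mapsto gv$. Any two factorizations of a matrix of rank $r$ differ by this action. We use the transposed versions of all statements without comment.

We begin with a standard form of Witt's extension theorem. Its last sentence plays the role of the Schur complement step in~\cite{wang}.

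\begin{lemma}\label{lem:witt}
Let $A,A'\in\R^{p\times r}$ and $B,B'\in\R^{r\times s}$ satisfy $AB=A'B'$. Suppose that $A,A'$ have the same row relations and $B,B'$ have the same column relations. Then $A'=Ag^{-1}$ and $B'=gB$ for some $g\in\GL_r$. If $\rank(AB)=r$, the assumption on relations is automatic and $g$ is unique.
\end{lemma}
\begin{proof}
After applying an element of $\GL_r$ we may assume $A=A'$. The rule $gB=B'$ defines an isomorphism $\Range(B)\to\Range(B')$ with $Ag=A$. It maps $\Range(B)\cap\ker A$ onto $\Range(B')\cap\ker A$. Extend this restriction to an automorphism of $\ker A$, and let $g$ be the identity on a complement of $\Range(B)+\ker A$. Then $Ag=A$ and $g$ is injective on $\ker A$, so $g$ is invertible.

If $\rank(AB)=r$, all four factors have rank $r$. Their relations are then those of $AB$, and $B$ determines $g$ through $gB=B'$.
\end{proof}

\begin{lemma}\label{lem:rank}
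An isolated completion has rank $r$. If $Z$ is the only completion of rank exactly $r$, then $Z$ is unique.
\end{lemma}
\begin{proof}
In a completion of rank less than $r$, any one unsampled entry can be changed freely. This proves the first claim.

For the second, suppose such a completion exists, and change its entries to those of $Z$ one at a time. The step at which the rank first reaches $r$ lies on a line of completions. All but finitely many points of this line have rank $r$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:flex}
Let $Z=UV$ be an isolated completion for any pattern.
\begin{enumerate}
\item[(a)] The neighbours of every vertex span.
\item[(b)] Let $0\ne x\in\R^r$ and $\varphi\in\R^{1\times n}$. Suppose that for each row $i$ with $u_ix\ne0$ there is a row vector $y_i$ with $y_iv_j=\varphi_j$ for all neighbours $j$ of $i$. Then $\varphi=yV$ for some $y$.
\item[(c)] If $U'V'$ is a completion and $\rank(V'-V)\le1$, then $U'V'=Z$.
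\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $y\ne0$ annihilates the neighbours of row $i$, replacing $u_i$ by $u_i+ty$ gives a line of completions.

(b) Put $V(t)=V+tx\varphi$. Put $u_i(t)=u_i(I+txy_i)^{-1}$ if $u_ix\ne0$, and $u_i(t)=u_i$ otherwise. All sampled entries are preserved, so $U(t)V(t)=Z$ for small $t$. Hence $V(t)$ and $V$ have the same row space, and this space contains $\varphi$.

(c) Write $V'=V+x\varphi$ with $x\ne0$. On $\Omega$ we have $(u_i-u_i')v_j=(u_i'x)\varphi_j$. If $u_i'x=0$, then $u_i=u_i'$ by (a), so $u_ix=0$. Therefore (b) applies with $y_i=(u_i-u_i')/(u_i'x)$. It follows that $U'V'=U''V$ for some $U''$, and (a) gives $U''=U$.
\end{proof}

\section{The staircase with extra entries}

\subsection{Graph representation of the staircase}

Let $T$ be the graph whose nodes are the nonempty blocks, with $W_a$ joined to $W_{a+1}$ and to $P_a$. It is a tree with degrees at most three. A vertex is \emph{marked} if it is an endpoint of an extra entry, so there are at most $k$ marked rows and at most $k$ marked columns. A block is \emph{ordinary} if it contains an unmarked vertex.

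Let $Z=UV$ be a completion of rank $r$, and let $\delta_B$ be the codimension of the span of the vectors of a block $B$. We call $Z$ \emph{admissible} if the following conditions hold. They can be checked in polynomial time.
\begin{enumerate}
\item[(A1)] The neighbours of every vertex span.
\item[(A2)] $\sum_B(\deg_TB-1)\,\delta_B\le2k$.
\item[(A3)] If $r>k$, then every block that separates in $T$ two ordinary blocks of the opposite kind spans.
\end{enumerate}
Write $N(B)$ for the union of the blocks adjacent to $B$. By (A1), $N(B)$ spans whenever $B$ is ordinary.

\begin{lemma}\label{lem:adm}
An isolated completion is admissible.
\end{lemma}
\begin{proof}
Condition (A1) is Lemma~\ref{lem:flex}(a).

For (A2), assign a row vector $y_R$ to each row block $R$, so that $y_R-y_{R'}$ annihilates $B$ whenever $R$ and $R'$ are adjacent to the same column block $B$. Since $T$ is a tree, these assignments form a space of dimension
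\[
r+\sum_{\text{column blocks }B}(\deg_TB-1)\,\delta_B .
\]
Put $y_i=y_R$ for $i\in R$. There is a unique $\varphi$ with $y_iv_j=\varphi_j$ on the staircase. Requiring this also on the extra entries imposes $k$ linear conditions. By Lemma~\ref{lem:flex}(a) and (b), only the constant assignments satisfy them. So the sum over column blocks is at most $k$, and the same holds for row blocks.

For (A3), let the column block $B$ separate two ordinary row blocks $R,R'$, and suppose $y\ne0$ annihilates $B$. Let $K$ be the set of vertices in the component of $T-B$ containing $R$. Since $r>k$, some $x\ne0$ is annihilated by all marked rows. Apply $I+txy$, for small $t\neq0$, to the vectors of $K$.

An entry $(i,j)$ can change only if exactly one of $i,j$ lies in $K$. It then changes by a nonzero multiple of $(u_ix)(yv_j)$, so no sampled entry changes. As $N(R)$ and $N(R')$ span, there are columns with $yv_j\ne0$ both inside and outside $K$. Some row has $u_ix\ne0$. Hence the matrix changes, contradicting isolation.
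\end{proof}

\subsection{Fewer extra entries than the rank}

\begin{proposition}\label{prop:large}
Let $r>k$, let $Z$ be admissible, and let $X$ be the union of the blocks that are not ordinary.
\begin{enumerate}
\item[(a)] The ordinary blocks form a subtree $T_0$ with at least one edge, and its interior nodes span. Every other block is a leaf of $T$ attached to $T_0$.
\item[(b)] Every completion of rank $r$ has a factorization that agrees with that of $Z$ outside $X$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) By (A1) and $r>k$, every vertex has an unmarked neighbour. So every block is adjacent to an ordinary block. If $B$ separates two ordinary blocks, it therefore separates two ordinary blocks of the opposite kind. By (A3) it spans, and having more than $k$ vertices it is ordinary. This proves the claims about $T_0$. The other blocks are adjacent to $T_0$, and they are leaves because $T$ has no cycle.

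(b) Fix a factorization of a completion $M$ of rank $r$. Suppose first that $T_0$ has an interior node. For every such node $B$, the data between $B$ and $N(B)$ have rank $r$. Lemma~\ref{lem:witt} gives $g_B$ carrying the vectors of $Z$ on $B\cup N(B)$ to those of $M$. Adjacent interior nodes have the same $g_B$, because they span. The sets $B\cup N(B)$ cover $T_0$, and the claim follows.

If $T_0$ is a single edge, its two blocks consist of fully sampled rows and fully sampled columns. As $M$ and $Z$ have rank $r$, the relations within these blocks are read off from the data. So Lemma~\ref{lem:witt} applies again.
\end{proof}

Fix the vectors outside $X$. The staircase entries confine the vector of $w\in X$ to an affine space $A_w$. By (A1), its dimension $d_w$ is at most the number of extra entries at $w$. The extra entries therefore define a set
\begin{equation}\label{eq:sigma}
\Sigma\subseteq\prod_{w\in X}A_w,\qquad \sum_{w\in X}d_w\le2k,
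\end{equation}
by equations of degree at most two. Multiplying the factors gives a polynomial map $\pi$ from $\Sigma$ to the set of completions. Its image contains every completion of rank $r$.

\begin{lemma}\label{lem:forest}
Suppose each node of a forest carries an unknown in an affine space, and each edge carries one equation that is affine in each of its two unknowns. Then an isolated solution is the only solution.
\end{lemma}
\begin{proof}
We use induction on the number of edges. With no edges, all the spaces are points. Otherwise let $w$ be a leaf. By isolation, its equation determines its unknown when the others have their given values. So the space at $w$ is a point, or a line on which the equation has nonzero slope at the given solution.

In the first case, absorb the equation into the affine space of the neighbour. In the second, the equation can be solved continuously for $w$ near the given solution. The system without $w$ then has an isolated solution, which is its only solution, and this determines $w$.
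\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stair}(ii)]
Let $Z$ be isolated. By Lemma~\ref{lem:rank}, it suffices to show that $\pi(\Sigma)=\{Z\}$.

Call $w\in X$ \emph{free} if $d_w>0$. The block of $T_0$ to which a free vertex is attached does not span, so it is a leaf of $T_0$. It must be the first or the last of the blocks $W_a$ in $T_0$. If there is no free row or no free column, Lemma~\ref{lem:flex}(c) finishes the proof.

Otherwise all free columns are attached to one block, so their spaces $A_w$ are parallel. The same holds for the free rows. If either family has dimension one, Lemma~\ref{lem:flex}(c) applies again. We may thus assume $d_w\ge2$ for every free $w$.

\emph{Case 1: $T_0$ has an interior node.} The fixed vectors include a spanning block, so the factorization of $Z$ is an isolated point of $\Sigma$. Suppose a free vertex $w$ occurs in exactly $d_w$ equations. As in Lemma~\ref{lem:forest}, we may delete $w$ and these equations. The solution stays isolated, and its uniqueness in the smaller system implies uniqueness in the larger one.

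Repeat this as long as possible. Each remaining free vertex then occurs in at least $d_w+1\ge3$ equations. If the extra entries between these vertices contain a cycle, take a shortest one. It has at least four edges and no chord, and each of its vertices meets a further extra entry. This requires $k\ge8$. Hence there is no cycle. Absorb the equations with only one unknown into the spaces $A_w$ and apply Lemma~\ref{lem:forest}.

\emph{Case 2: $T_0$ is a single edge.} Now the extra entries form a bipartite graph on $X$ with all degrees at least two. It is not complete, since some entry is unsampled. As $k\le7$, each side has exactly three vertices, and two rows $i_1,i_2$ have degree two.

Let $j$ be the column with $(i_1,j)\notin\Omega$. Move $v_j$ along a line in $A_j$ that preserves its product with the third row of $X$. Solve the two equations of $i_2$ for $u_{i_2}$, which is possible near $Z$ by (A1). The neighbours of $i_1$ span and stay fixed while $v_j$ moves, so the matrix changes. This contradicts isolation.
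\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stair}(iii)]
Take $l=4$. Let $W_2$ consist of the rows $e_1^T,\dots,e_r^T$ and $W_3$ of the columns $e_1,\dots,e_r$. Let $W_1$ consist of the columns $0,e_3,\dots,e_r$ and $W_4$ of their transposes. Every completion has exactly one factorization with these vectors.

Put two rows in $P_1$ and two columns in $P_4$, with all their staircase entries zero. Their vectors are then supported on the first two coordinates. Four extra entries equal to $1$, sampled against $W_3$ and $W_2$, give them the forms
\[
(1,s_1),\quad(s_2,1),\qquad(1,t_1)^T,\quad(t_2,1)^T .
\]
Set the four entries between them equal to $1$ as well. The equations are
\[
s_1t_1=s_2t_2=0,\qquad s_1+t_2=s_2+t_1=1 .
\]
The solutions $(s_1,s_2,t_1,t_2)$ are $(0,0,1,1)$ and $(1,1,0,0)$. Taking $q$ independent copies of these four vertices gives exactly $2^q$ completions.
\end{proof}

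Some assumption on $r$ is needed in Theorem~\ref{thm:stair}(ii). A generic $4\times4$ matrix of rank two sampled off the diagonal has two completions \cite[Example 2.16]{kt}. This pattern is a staircase with the three extra entries $(1,2)$, $(2,1)$ and $(3,4)$.

\subsection{Arbitrary rank and the algorithm}

\begin{proposition}\label{prop:any}
Let $Z$ be admissible and $k\ge1$. There are a set $\Sigma\subseteq\R^N$ with $N\le14kr$, defined by equations of degree at most $12k$, and a polynomial map $\pi$ of degree at most $12k$ from $\Sigma$ to the set of completions, such that:
\begin{enumerate}
\item[(a)] $\pi(\Sigma)$ contains $Z$ and every isolated completion;
\item[(b)] $Z$ is unique if and only if $\pi(\Sigma)=\{Z\}$, and $Z$ is isolated if and only if it is isolated in $\pi(\Sigma)$.
\end{enumerate}
\end{proposition}
\begin{proof}
In each block choose vertices whose lists of staircase entries form a basis for the span of all such lists in the block. Express the list of every vertex in this basis. Given a factorization of a completion $M$, define the \emph{standard vector} of a vertex as the same combination of the vectors of the chosen vertices.

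The standard vectors in a block satisfy exactly the relations of the lists. Replacing any vectors by standard ones preserves the staircase entries. Let $M^\circ$ be obtained by making this replacement at all unmarked vertices. It is a completion, and it depends linearly on $M$.

If $N(B)$ spans for every ordinary $B$ in the factorization of $M$, then $M^\circ=M$. This applies to $Z$ and to all isolated completions. Conversely, suppose $M^\circ=Z$. In each block the vectors of $M^\circ$ lie in the span of those of $M$. So the spanning condition holds for $M$, and $M=Z$. It is therefore enough to construct $\pi$ so that its image contains every $M^\circ$.

Let $\delta_B^\circ$ be the codimension of the span of the standard vectors of $Z$ in $B$. It equals $\delta_B$ if $B$ is ordinary, and it is always at most $r\le\delta_B+|B|$. The blocks that are not ordinary contain at most $2k$ vertices. By (A2) and the degree bound,
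\begin{equation}\label{eq:six}
\sum_B(\deg_TB-1)\,\delta_B^\circ\le6k .
\end{equation}

For each edge $e$ of $T$, Lemma~\ref{lem:witt} gives $g_e$ carrying the standard vectors of $Z$ on the two blocks of $e$ to those of $M$. We may assume $g_e=I$ on a root edge. Any other edge $e'$ meets its parent edge $e$ in a block $B$. Both $g_e^{-1}g_{e'}$ and its inverse fix the standard vectors of $Z$ in $B$, so they lie in a known affine space of dimension $r\delta^\circ_B$.

Take these pairs of matrices and the vectors of the marked vertices as unknowns. By \eqref{eq:six} there are at most $12kr+2kr$ scalar unknowns, and each $g_e^{\pm1}$ is a polynomial of degree at most $6k$ in them. So $M^\circ$ is given by a polynomial map $\pi$ of degree at most $12k$, whose values have rank at most $r$. Define $\Sigma$ by requiring that each pair has product $I$ and that $\pi$ takes the sampled values.
\end{proof}

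\begin{proof}[Proof of Theorem~\ref{thm:stair}(i) and (iv)]
Given an admissible $Z$, take $\Sigma$ from \eqref{eq:sigma} if $r>k$, and from Proposition~\ref{prop:any} if $r\le k$.

For (i), we may assume that an isolated completion exists and use it as $Z$. The preimage under $\pi$ of any isolated completion is nonempty, open and closed in $\Sigma$. By Milnor's theorem~\cite{milnor}, a subset of $\R^N$, $N\ge1$, defined by equations of degree at most $D$ has at most $D(2D-1)^{N-1}$ connected components. The pairs $(N,D)=(2k,2)$ and $(14k^2,12k)$ give the two bounds.

For (iv), answer no to both questions if $Z$ is not admissible. Otherwise both questions can be decided within $\pi(\Sigma)$. This follows from Proposition~\ref{prop:any} if $r\le k$. If $r>k$, it follows from Lemma~\ref{lem:rank} and the fact that completions near $Z$ have rank $r$.

Replace the equations of $\Sigma$, and separately the entries of $\pi-Z$, by bases of their linear spans. Each question is now a first order sentence over $\R$ in which the numbers of variables and polynomials, and the degrees, are bounded in terms of $k$. Such a sentence is decidable in time $f(k)$ times a fixed polynomial in the length of its coefficients \cite[Chapter 14]{bpr}. The coefficients are computed within a bound of the same form by linear algebra and expansion of the products.
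\end{proof}

\section{Chains of intersecting bicliques}

Consider a full chain, for the moment without extra entries, and a completion $UV$. Let $G_a\subseteq\GL_r$ be the group fixing the vectors of all vertices common to $\alpha_{a-1}$ and $\alpha_a$. Let the columns of $X_a$ be a basis of the kernel of the common rows, and let the rows of $Y_a$ be a basis of the annihilator of the common columns. Then $G_a$ consists of the invertible matrices $I+X_aSY_a$.

\begin{lemma}\label{lem:param}
The set of completions of a full chain is homeomorphic to $G_1\times\dots\times G_l$. For a row $i$ of $\alpha_a$ and a column $j$ of $\alpha_b$, the correspondence is
\[
M_{ij}=\begin{cases}u_i\,g_{a+1}\cdots g_b\,v_j,&a\le b,\\ u_i\,(g_{b+1}\cdots g_a)^{-1}v_j,&a>b.\end{cases}
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:witt}, the vectors of $M$ on $\alpha_a$ are obtained from those of $UV$ by a unique $h_a\in\GL_r$. Exactly one factorization of $M$ has $h_0=I$, and for it the $h_a$ depend linearly on $M$. Put $g_a=h_{a-1}^{-1}h_a\in G_a$. Conversely, any choice of the $g_a$ assigns a well defined vector to each vertex, because the bicliques containing that vertex are consecutive.
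\end{proof}

An \emph{elementary factor} of $G_a$ is a family $I+txy$, where $x$ is a column of $X_a$ and $y$ is a row of $Y_a$. With $c=yx$, we restrict to $1+ct\ne0$. The inverse is $I+\tau xy$, where
\begin{equation}\label{eq:tau}
\tau=-t/(1+ct),\qquad t+\tau+ct\tau=0 .
\end{equation}

Order the elementary factors by $a$, then by $x$, then by $y$. An ordered product of distinct factors of $G_a$ determines its parameters. Indeed, the factors with the same $x$ multiply to a matrix $I+x\eta$, and $\eta$ determines their parameters because
\[
(I+x\eta)(I+txy)=I+x\bigl(\eta+t(1+\eta x)y\bigr),\qquad 1+\eta x\neq0 .
\]
The last $\eta$ is read off from the product modulo the earlier vectors $x$, and we continue by induction.

We also use a simple observation:
\begin{equation}\label{eq:obs}
\text{a real polynomial }p(s)+t\,p'(s)\text{ has no isolated zero in }\R^2 ,
\end{equation}
where $p$ and $p'$ are any two polynomials. At a zero with $p'\ne0$ we can solve for $t$. At a zero with $p'=0$, the variable $t$ is free.

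\begin{proposition}\label{prop:three}
Suppose a full chain with at most two extra entries has a completion $Z$, and $\sum_a\dim G_a\ge3$. Then it has infinitely many completions.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:param} with $UV=Z$, and vary only three elementary factors, with parameters $t_1,t_2,t_3$ in order. Distinct parameters give distinct matrices. Expand each extra entry in the middle factor and clear the denominators in $t_1,t_3$. The two equations become
\begin{equation}\label{eq:two}
\theta\,\sigma(t_1)\rho(t_3)=f(t_1,t_3),\qquad \tilde\theta\,\tilde\sigma(t_1)\tilde\rho(t_3)=\tilde f(t_1,t_3).
\end{equation}
Here $\theta,\tilde\theta\in\{t_2,\tau_2\}$, the functions $\sigma,\rho,\tilde\sigma,\tilde\rho$ are affine, and $f,\tilde f$ are affine in each variable and vanish at the origin. A missing equation is read as $0=0$. Assume that there are finitely many solutions.

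\emph{Step 1: $\sigma,\rho,\tilde\sigma,\tilde\rho$ are nonzero at $0$.} Suppose $\sigma(0)=0$; the other cases are symmetric. Write $f(0,t_3)=\lambda t_3$. If $\lambda=0$, the first equation holds on the plane $t_1=0$, and \eqref{eq:obs} gives infinitely many solutions there. If $\lambda\ne0$ and $\tilde\sigma(0)\tilde\rho(0)\ne0$, the two equations have independent gradients, so they define a curve. In the remaining case the $t_2$ axis solves both.

\emph{Step 2: eliminating $t_2$.} By \eqref{eq:tau} and \eqref{eq:two}, elimination gives a polynomial
\[
H=f\tilde\sigma\tilde\rho\pm\tilde f\sigma\rho+c\,f\tilde f,\qquad c\in\{0,c_2\},
\]
of degree at most two in each of $t_1,t_3$. A real zero of $H$ gives a solution provided that none of
\[
\sigma,\quad\rho,\quad\tilde\sigma,\quad\tilde\rho,\quad1+c_1t_1,\quad1+c_3t_3,\quad\sigma\rho+c_2f
\]
vanishes there. These seven polynomials are nonzero at the origin, so the origin is an isolated zero of $H$. By \eqref{eq:obs}, an irreducible factor of $H$ vanishing there has degree two in both variables. Hence $H$ is irreducible over $\R$, of bidegree $(2,2)$.

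It follows that $H=0$ meets the seven exceptional curves and the lines at infinity in finitely many points. So $H$ has finitely many real zeros in $\PP^1\times\PP^1$, and all of them are singular. There are at most two. Indeed, three would lie on a real curve of bidegree $(1,1)$ and would contribute at least $6$ to an intersection number equal to $4$.

\emph{Step 3: the second zero.} Regard $\sigma,\rho,\tilde\sigma,\tilde\rho$ as linear forms on $\PP^1$, and $f,\tilde f$ as forms of bidegree $(1,1)$. Each of the systems
\[
\sigma=f=0,\qquad\rho=f=0,\qquad\tilde\sigma=\tilde f=0,\qquad\tilde\rho=\tilde f=0
\]
has a real solution. Each such solution is a zero of $H$ other than the origin, so they all coincide. Consequently $\tilde\sigma\tilde\rho=\mu\sigma\rho$ for a constant $\mu$, and $f,\tilde f$ are linear combinations of $t_1\rho$ and $\sigma t_3$.

Now $H=\sigma\rho(\mu f\pm\tilde f)+cf\tilde f$. Its gradient vanishes at the origin, which forces $\mu f\pm\tilde f=0$. Thus $H$ is a constant multiple of $f^2$, contradicting irreducibility.
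\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}(i) and (ii)]
Let $Z$ be a completion and put $d=\sum_a\dim G_a$.

(i) If $d\ge2$, vary two elementary factors. The extra entry is affine in each of $t_1,t_2$, or in each of $\tau_1,\tau_2$, so $Z$ is not isolated by \eqref{eq:obs}. If $d\le1$, there is at most one parameter and the equation is affine in $t$ or in $\tau$. An isolated solution is then the only one.

(ii) By Proposition~\ref{prop:three} we may assume $d\le2$. Then every matrix $X_aSY_a$ has rank at most one. After clearing denominators we have at most two equations, affine in each variable, on an open subset of $\R^d$. By B\'ezout's theorem on $\PP^1\times\PP^1$, they have at most two isolated solutions. To test uniqueness, compute $d$. Answer no if $d\ge3$, and otherwise solve this system of bounded size.
\end{proof}

\section{Local uniqueness with two extra entries is hard}

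\subsection{The equations that two entries can express}

Call a polynomial in ordered variables $w_1,\dots,w_N$ \emph{layered} if it has the form
\[
\lambda_0+\sum_a\lambda_aw_a+\sum_{a<b}L_{ab}w_aw_b
\]
and no variable is the first factor of one quadratic monomial and the second factor of another. Translating the variables preserves this property. We write $\one$ for the all-ones vector and $1/w$ for the entrywise inverse.

\begin{lemma}\label{lem:real}
Let $\Phi(w)=F(w)+\tilde F(1/w)$, where $F$ and $\tilde F$ are layered for the same order of the $N$ variables. There is a full chain with $N+2$ bicliques, $r=N+3$ and two extra entries whose set of completions is homeomorphic to
\[
\{w\in(\R\setminus\{0\})^N:\Phi(w)=0\}.
\]
Only consecutive bicliques share vertices. If $F,\tilde F$ have rational coefficients and $\Phi(\one)=0$, the instance and the completion corresponding to $\one$ are rational and can be computed in polynomial time.
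\end{lemma}
\begin{proof}
Write
\[
F(\one+t)=F(\one)+\sum_a\mu_a\nu_at_a+\sum_{a<b}L_{ab}t_at_b ,
\]
where $\nu_a=1$ if $w_a$ occurs as a second factor, and $\mu_a=1$ otherwise. Then $L_{ab}\ne0$ implies $\mu_a=\nu_b=1$, and $L_{ab}L_{bc}=0$ for all $a<b<c$. Define $\tilde\mu,\tilde\nu,\tilde L$ from $\tilde F$ in the same way. Add an index $l=N+1$ with $\mu_l=\nu_l=\tilde\mu_l=\tilde\nu_l=1$ and $L_{al}=\tilde L_{al}=0$.

In dimension $r=l+2$, put $x_a=e_a$ and
\[
y_a=(\tilde L_{1a},\dots,\tilde L_{a-1,a},\;c_a,\;L_{a,a+1},\dots,L_{al},\;\nu_a,\;\tilde\mu_a),
\]
where $c_a=1$ for $a\le N$ and $c_l=0$. Also put
\[
u=(\mu_1,\dots,\mu_l,0,0),\qquad v=e_{l+1},\qquad \tilde u=(\tilde\nu_1,\dots,\tilde\nu_l,0,0),\qquad \tilde v=e_{l+2}.
\]

Give each of $\alpha_0,\dots,\alpha_l$ its own $r$ rows and $r$ columns, carrying the standard bases. Let $\alpha_{a-1}$ and $\alpha_a$ share $r-1$ rows spanning the annihilator of $x_a$ and $r-1$ columns spanning $\ker y_a$. Add $u,\tilde v$ to $\alpha_0$ and $\tilde u,v$ to $\alpha_l$. The data on each biclique are the products of these vectors.

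This chain is full, and $G_a$ consists of the invertible matrices $g_a=I+t_ax_ay_a$. For $a\le N$ put $w_a=1+t_a$. Then $1+\tau_a=1/w_a$, while $\tau_l=-t_l$. Expanding $g=g_1\cdots g_l$ and its inverse gives
\[
ugv=F(w)-F(\one)+t_l,\qquad \tilde ug^{-1}\tilde v=\tilde F(1/w)-\tilde F(\one)-t_l .
\]
By Lemma~\ref{lem:param} these are two entries of the completion. Sample them with the values $-F(\one)$ and $-\tilde F(\one)$. The two equations say that $t_l=-F(w)$ and $\Phi(w)=0$.
\end{proof}

\subsection{A degenerate minimum}

Put $h(w)=\frac12(w+1/w)-1$ and $\kappa(\xi)=h(e^\xi)=\cosh\xi-1$. Both constructions use the function
\[
\gamma(A,B,C,D)=4CB+\frac{2(1+1/A)}{C}+2(1+A)D+\frac4{DB}-16+2h(AB)-5h(A)-6h(B).
\]
Take $q$ copies of the four variables. Order them with all $A_i$ first, all $B_i$ last, and the $C_i,D_i$ in between. Then Lemma~\ref{lem:real} applies, with $N=4q$, to every linear combination of
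\begin{equation}\label{eq:allowed}
1,\qquad\gamma(A_i,B_i,C_i,D_i),\qquad h(A_iB_j),\qquad h(A_i),\qquad h(B_j).
\end{equation}
Indeed, the quadratic monomials of $F$ pair $A$ with $B$, $A$ with $D$, and $C$ with $B$. Those of $\tilde F$ pair $A$ with $B$, $A$ with $C$, and $D$ with $B$.

Let $A=e^\xi$ and $B=e^\eta$. By the inequality of arithmetic and geometric means, $\gamma$ has a unique minimizer over $C,D>0$. It depends continuously on $(\xi,\eta)$ and equals $(1,1)$ at the origin. The minimum is
\[
\Gamma(\xi,\eta)=16\cosh\Bigl(\frac\eta2-\frac\xi4\Bigr)\sqrt{\cosh\frac\xi2}-16+2\kappa(\xi+\eta)-5\kappa(\xi)-6\kappa(\eta).
\]

\begin{lemma}\label{lem:gamma}
The function $\Gamma$ is analytic and even, has no terms of degree less than four, and satisfies $\Gamma(\xi,-\xi)=\frac3{128}\xi^4+O(\xi^6)$.
\end{lemma}
\begin{proof}
The formula shows that $\Gamma$ is analytic, even and zero at the origin. We have $\sqrt{\cosh(\xi/2)}=1+\xi^2/16-\xi^4/1536+O(\xi^6)$. So the quadratic part of $\Gamma$ is
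\[
\bigl(\tfrac32\xi^2-2\xi\eta+2\eta^2\bigr)+(\xi+\eta)^2-\tfrac52\xi^2-3\eta^2=0 .
\]
On $\eta=-\xi$ the coefficient of $\xi^4$ is
\[
16\Bigl(\frac{81}{6144}+\frac9{512}-\frac1{1536}\Bigr)-\frac{11}{24}=\frac3{128}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}(iii)]
Near the origin, $\Gamma(\xi,\eta)+\kappa(\xi+\eta)$ has positive second derivative in $\eta$. Its local minimizer in $\eta$ is an odd analytic function $\eta(\xi)=-\xi+O(\xi^3)$. The minimum value is even in $\xi$ and equals $\frac3{128}\xi^4+O(\xi^6)$. It can therefore be written as $\chi(\kappa(\xi))$, where $\chi(z)=\frac3{32}z^2+O(z^3)$ is analytic and strictly convex near $0$.

Fix a small $z_0>0$, and let $\lambda z+\mu$ be the tangent to $\chi$ at $z_0$. Then
\[
\gamma(A,B,C,D)+h(AB)-\lambda h(A)-\mu
\]
has two strict local minima of value zero, one for each solution of $\kappa(\xi)=z_0$. The sum of $q$ copies in disjoint variables has at least $2^q$ isolated zeros. Apply Lemma~\ref{lem:real}.
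\end{proof}

\subsection{The reduction}

\begin{proof}[Proof of Theorem~\ref{thm:chain}(iv)]
The following problem is NP-hard: given a nonzero $s\in\mathbb Z^q$ orthogonal to $\one$, is some vector in $\{\pm1\}^q$ orthogonal to both $\one$ and $s$? To see this, take an instance of \textsc{Partition}~\cite{gj}, append as many zeros as it has entries, and replace the resulting vector $s$ by $qs-(\one^Ts)\one$.

Put $\Delta=\max\{q,\|s\|^2\}$, $\varepsilon=1/(4q\Delta)$ and
\[
Q=\frac{1+\varepsilon}{q}\,\one\one^T+\frac{ss^T}{2\|s\|^2}.
\]
Then $0\preceq Q\preceq2I$ and $\ker Q=\{\one,s\}^\perp$. Define
\[
\Phi=\sum_i\bigl(\gamma(A_i,B_i,C_i,D_i)+h(A_iB_i)\bigr)-\frac3{32}\sum_{i,j}Q_{ij}\bigl(h(A_iB_j)-h(A_i)-h(B_j)\bigr).
\]
This is a rational combination of the functions \eqref{eq:allowed}, and $\Phi(\one)=0$. By Lemma~\ref{lem:real}, it remains to show that $\one$ is an isolated zero of $\Phi$ if and only if $\ker Q$ contains no sign vector.

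Minimizing over all $C_i,D_i>0$ gives an even analytic function of $(\xi,\eta)\in\R^{2q}$,
\[
\Psi=\Psi_2+\Psi_4+O(\|(\xi,\eta)\|^6),
\]
where $\Psi_2$ and $\Psi_4$ are homogeneous of degrees two and four. By Lemma~\ref{lem:gamma},
\[
\Psi_2=\tfrac12\|\xi+\eta\|^2-\tfrac3{32}\,\xi^TQ\eta
=(\xi+\eta)^T\bigl(\tfrac12I-\tfrac3{128}Q\bigr)(\xi+\eta)+\tfrac3{128}(\xi-\eta)^TQ(\xi-\eta).
\]
So $\Psi_2$ is positive semidefinite, with kernel $\{(\xi,-\xi):Q\xi=0\}$. On this kernel put $\zeta_i=\xi_i^2$. Since $Q\xi=0$,
\[
\sum_{i,j}Q_{ij}\bigl((\xi_i-\xi_j)^4-\xi_i^4-\xi_j^4\bigr)=6\,\zeta^TQ\zeta .
\]
Normalize $\|\xi\|^2=q$ and write $\zeta=\one+\omega$, so that $\omega$ is orthogonal to $\one$. Then
\begin{equation}\label{eq:quartic}
\frac{128}3\,\Psi_4(\xi,-\xi)=\|\zeta\|^2-\zeta^TQ\zeta=\|\omega\|^2-\frac{(s^T\omega)^2}{2\|s\|^2}-\varepsilon q .
\end{equation}

Suppose $\ker Q$ contains a sign vector. For this vector $\omega=0$, so \eqref{eq:quartic} is negative. As $\Psi_2\ne0$, the function $\Psi$ takes both signs on every small sphere about the origin, and hence has a zero on it. Choosing the minimizing $C_i,D_i$ gives other zeros of $\Phi$ that converge to $\one$.

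Suppose $\ker Q$ contains no sign vector. Given a normalized $\xi\in\ker Q$, let $\sigma$ be a nearest sign vector. One of $\one^T\sigma$ and $s^T\sigma$ is a nonzero integer, so $\|\xi-\sigma\|^2\ge1/\Delta$. Also $|\omega_i|=|\xi_i^2-1|\ge|\xi_i-\sigma_i|$. By the Cauchy--Schwarz inequality, \eqref{eq:quartic} is at least
\[
\tfrac12\|\omega\|^2-\varepsilon q\ge\frac1{4\Delta}>0 .
\]
On the unit sphere, $\Psi_4$ is therefore bounded below by a positive constant near $\ker\Psi_2$, and $\Psi_2$ is bounded below by a positive constant elsewhere. Hence $\Psi>0$ in a punctured neighbourhood of the origin. The minimizers $C_i,D_i$ are unique, so $\Phi>0$ in a punctured neighbourhood of $\one$.
\end{proof}

\section{Conclusion}

A staircase is robust under the addition of entries. For $r\ge8$ the dichotomy survives seven of them but not eight, and for any fixed number both uniqueness questions remain tractable. A full chain is fragile. Two extra entries make local uniqueness coNP-hard, although global uniqueness remains easy.

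Three questions are left open. For $r\le k$ our bounds on the number of isolated completions of a staircase do not match. Our hard instances have unbounded rank, and we do not know whether a fixed rank suffices. We also do not know the complexity of global uniqueness for full chains with a fixed number $k\ge3$ of extra entries.

\begin{thebibliography}{99}

\bibitem{bpr}
S.~Basu, R.~Pollack and M.-F.~Roy.
\newblock {\em Algorithms in Real Algebraic Geometry}.
\newblock Second edition, Springer, 2006.

\bibitem{bw}
A.~A.~Bostian and H.~J.~Woerdeman.
\newblock Unicity of minimal rank completions for tri-diagonal partial block matrices.
\newblock {\em Linear Algebra Appl.}, 325:23--55, 2001.

\bibitem{gj}
M.~R.~Garey and D.~S.~Johnson.
\newblock {\em Computers and Intractability}.
\newblock Freeman, 1979.

\bibitem{gw}
B.~Grossmann and H.~J.~Woerdeman.
\newblock Fractional minimal rank.
\newblock arXiv:1710.07343, 2017.

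\bibitem{jjt}
B.~Jackson, T.~Jord\'an and S.~Tanigawa.
\newblock Unique low rank completability of partially filled matrices.
\newblock {\em J. Combin. Theory Ser. B}, 121:432--462, 2016.

\bibitem{kw}
M.~A.~Kaashoek and H.~J.~Woerdeman.
\newblock Unique minimal rank extensions of triangular operators.
\newblock {\em J. Math. Anal. Appl.}, 131:501--516, 1988.

\bibitem{ktt}
F.~J.~Kir\'aly, L.~Theran and R.~Tomioka.
\newblock The algebraic combinatorial approach for low-rank matrix completion.
\newblock {\em J. Mach. Learn. Res.}, 16:1391--1436, 2015.

\bibitem{kt}
F.~Kir\'aly and R.~Tomioka.
\newblock A combinatorial algebraic approach for the identifiability of low-rank matrix completion.
\newblock arXiv:1206.6470, 2012.

\bibitem{milnor}
J.~Milnor.
\newblock On the Betti numbers of real varieties.
\newblock {\em Proc. Amer. Math. Soc.}, 15:275--280, 1964.

\bibitem{mk}
K.~G.~Murty and S.~N.~Kabadi.
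\newblock Some NP-complete problems in quadratic and nonlinear programming.
\newblock {\em Math. Programming}, 39:117--129, 1987.

\bibitem{peeters}
R.~Peeters.
\newblock Orthogonal representations over finite fields and the chromatic number of graphs.
\newblock {\em Combinatorica}, 16:417--431, 1996.

\bibitem{saxe}
J.~B.~Saxe.
\newblock Embeddability of weighted graphs in $k$-space is strongly NP-hard.
\newblock In {\em Proc. 17th Allerton Conference}, pages 480--489, 1979.

\bibitem{schaefer}
M.~Schaefer.
\newblock Realizability of graphs and linkages.
\newblock In {\em Thirty Essays on Geometric Graph Theory}, pages 461--482. Springer, 2013.

\bibitem{sxz}
A.~Shapiro, Y.~Xie and R.~Zhang.
\newblock Matrix completion with deterministic pattern: a geometric perspective.
\newblock arXiv:1802.00047, 2018.

\bibitem{sc}
A.~Singer and M.~Cucuringu.
\newblock Uniqueness of low-rank matrix completion by rigidity theory.
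\newblock {\em SIAM J. Matrix Anal. Appl.}, 31:1621--1641, 2010.

\bibitem{wang}
F.~Wang.
\newblock Uniqueness of low rank matrix completion and Schur complement.
\newblock arXiv:2206.15018, 2022.

\bibitem{woe}
H.~J.~Woerdeman.
\newblock Minimal rank completions of partial banded matrices.
\newblock {\em Linear Multilinear Algebra}, 36:59--68, 1993.

\end{thebibliography}

\end{document}
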